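\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Truthful Multi-unit Auctions with Budget Constraints:\\ A Square-Root Revenue Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sale of a divisible good to bidders with private linear values and private hard budgets. Let $R^*$ be the revenue at the market clearing price, and let $\sigma$ be the largest share that one bidder buys at that price. We give a deterministic mechanism, Root-Cut, in which truthful bidding is a dominant strategy and revenue is at least $\sqrt{1-\sigma}\,R^*$. This improves the bound $R^*-b_{\max}$ that Hafalir, Ravi, and Sayedi prove for refined equilibria of Sort-Cut, where $b_{\max}$ is the largest budget. Among continuous guarantees that hold for every number of bidders, $\sqrt{1-\sigma}$ cannot be raised at one share without being lowered at another, even with randomization or public budgets. Unlike Sort-Cut, Root-Cut may leave units unsold. When $\sigma\le 1/3$, it sells at least a fraction $(1-\sigma)^{3/2}$ of the supply.

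\medskip
\textbf{Keywords:} Multi-Unit Auctions, Budget Constraints, Dominant Strategies
\end{abstract}

\section{Introduction}

Suppose that a travel agency wants to buy some of the clicks that a search engine sells each day for the query ``flights.'' The agency tells the engine what a click is worth to it and how much it can spend. The engine can verify neither number. If it knew both numbers for every advertiser, it could post the market clearing price and collect the best uniform-price revenue, $R^*$. But an advertiser who expects this may gain by hiding part of her budget, which lowers the price. How much of $R^*$ can the engine secure when it has to elicit values and budgets?

Hafalir, Ravi, and Sayedi (2009) answer with the Sort-Cut mechanism. Their main revenue theorem says that every refined ex-post Nash equilibrium of Sort-Cut raises at least $R^*-b_{\max}$, where $b_{\max}$ is the largest budget. Sort-Cut is not truthful, so this guarantee depends on the bidders reaching such an equilibrium.

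In this paper we strengthen both the solution concept and the bound. Our mechanism, \emph{Root-Cut}, is deterministic, and announcing one's true value and budget is a dominant strategy. For a divisible good and linear values, its revenue is always at least
\[
\sqrt{1-\sigma}\;R^*\;\ge\;R^*-\frac{b_{\max}}{1+\sqrt{1-\sigma}},
\]
where $\sigma\le b_{\max}/R^*$ is the largest share of the supply that one bidder buys at the market clearing price. This is strictly more than $R^*-b_{\max}$ unless a single bidder buys everything. When shares are small, the bound on the loss falls from $b_{\max}$ to about $b_{\max}/2$.

The idea is as follows. As in Sort-Cut, we line up the bidders' dollars in decreasing order of value. We would like to collect the first $\sqrt{1-\sigma}\,R^*$ of them, but a bidder can move that cut-point by changing her budget. We therefore give each bidder her own cut-point. It does not depend on her budget, and it lies far enough along the line to accept whatever she might have to contribute. Each of her dollars is then priced at the lowest value with which it would have been accepted. Truthfulness and the revenue bound follow quickly. Most of the work goes into showing that these separate offers never add up to more than the supply.

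The square root is the right function in the following sense. If truthful, individually rational mechanisms guarantee $g(\sigma)R^*$ for every number of bidders, with $g$ continuous and nonnegative, then $\int_0^1 g(\sigma)/(1-\sigma)\,d\sigma\le 2$. Root-Cut meets this constraint with equality.

The improvement has a cost: Sort-Cut sells every unit, and Root-Cut need not. However, no loser in Root-Cut has a higher true value than a winner. When $\sigma\le1/3$, all but at most two winners exhaust their budgets, and at most a fraction $3\sigma/2$ of the supply is left over.

Section 2 defines the model and the mechanism, and Section 3 proves its incentive, revenue, and efficiency properties. Section 4 bounds how closely any truthful mechanism can approach the market clearing revenue. Section 5 concludes. Feasibility is proved in the Appendix.

\subparagraph{Related Literature}

Borgs et al.\ (2005) give a truthful auction for private budgets that splits the bidders at random. Its revenue approaches the best uniform-price revenue as individual budgets become small. Abrams (2006) improves the guarantee over a range of parameters, also by random sampling. These auctions, like ours, may withhold units.

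Apart from Hafalir et al.\ (2009, 2012), the closest results concern the adaptive clinching auction of Dobzinski et al.\ (2012). It is Pareto optimal, and it is truthful when budgets are public. For a divisible good, their revenue bound amounts to $(1-\sigma)R^*$. They also show that deterministic truthful auctions cannot be Pareto optimal when budgets are private, under individual rationality and nonnegative payments (and anonymity, in the divisible case). Bhattacharya et al.\ (2010) carry the revenue bound over to private budgets. They need either proof of funds, or payment lotteries together with an infinite penalty for overspending. To our knowledge, $(1-\sigma)R^*$ was the best guarantee of this form. We improve it without any of these assumptions.

Other work pursues different goals. Baisa (2018) obtains Pareto optimality by iterated deletion of dominated strategies. Br\^anzei et al.\ (2016) study envy-free prices for indivisible units and public budgets, with guarantees that depend on market shares. Dobzinski and Paes Leme (2014) and Lu and Xiao (2015) approximate liquid welfare, and Ha (2026) approximates envy-free welfare under a common public budget.

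We borrow several ideas. The sorted line of budgets and the description of prices as functions of money spent come from Hafalir et al. Our prices, and the incentive argument in Section 4, follow Myerson (1981) with money and the good interchanged. Seen in this way, the seller buys dollars with a limited stock of goods, as in budget feasible procurement (Singer 2010; Anari et al.\ 2014). Finally, one of our three constraints is modeled on $(A+s)^2/A$, the marginal price under proportional allocation for a bidder who spends $s$ against rivals who spend $A$ (Kelly 1997; Johari and Tsitsiklis 2004).

\section{The Model and Root-Cut}

We use the preferences of Hafalir et al.\ (2009). A seller offers $m$ divisible units to $n\ge2$ bidders. Multiplying all values by $m$, we may take $m=1$. Bidder $i$ privately knows her budget $b_i>0$ and her value $v_i>0$. If she receives $x$ units and pays $t$, her utility is $v_ix-t$ when $t\le b_i$ and $-C$ otherwise, where $0<C\le\infty$. A mechanism is \emph{feasible} if it never allocates more than one unit in total. We write $y^+=\max\{y,0\}$.

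Bidders are ranked in decreasing order of announced value, with ties going to the lower index. Three functions summarize the announcements of bidder $i$'s rivals:
\begin{itemize}
\item $B_i(p)$ is the total budget of the rivals whose values are at least $p$;
\item $A_i(v)$ is the total budget of the rivals who rank ahead of $i$ if she announces value $v$;
\item $M_i(v)$ is the largest budget among those ahead of her, or $0$ if there are none.
\end{itemize}
All three are nonincreasing step functions, and $B_i$ is left-continuous. We have $A_i(v)\ge B_i(p)$ whenever $v<p$, and $A_i(v)=B_i(v)$ for all but finitely many $v$. We abbreviate $A_i(v_i)$ to $A_i$.

\begin{definition}
An amount $s>0$ is \emph{admissible} for bidder $i$ at value $v$ if there is a price $p\in(0,v]$, called a \emph{witness}, such that
\begin{equation}\label{adm}
\bigl(A_i(v)+s\bigr)^2\;\le\;p\cdot\min\bigl\{B_i(p),\;p-s,\;p-M_i(v)\bigr\}.
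\end{equation}
Her \emph{allowance} $\tau_i(v)$ is the largest admissible amount, or $0$ if there is none.
\end{definition}

Here $A_i(v)+s$ is the position of her $s$-th dollar in the line. If $p$ were the market clearing price, each term of the minimum would be an upper estimate of the revenue that comes from outside the largest buyer.

It suffices to try $v$ and the rivals' values as witnesses, so the largest admissible amount exists. Every smaller positive amount is admissible too. The function $\tau_i$ is nondecreasing and bounded. It vanishes near zero, because \eqref{adm} implies $A_i(v)+s\le v$.

\begin{definition}
Bidder $i$'s \emph{pricing function} is $\alpha_i(y)=\inf\{v:\tau_i(v)\ge y\}$ for $y>0$, where $\inf\emptyset=\infty$. By spending $t$ dollars she obtains
\begin{equation}\label{quantity}
x(\alpha_i,t)=\int_0^t\frac{dy}{\alpha_i(y)}=\int_0^\infty\frac{\min\{t,\tau_i(v)\}}{v^2}\,dv
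\end{equation}
units. \emph{Root-Cut} charges her $t_i=\min\{b_i,\tau_i(v_i)\}$ and gives her $x_i=x(\alpha_i,t_i)$. She is a \emph{winner} if $t_i>0$ and a \emph{loser} otherwise.
\end{definition}

The second equality in \eqref{quantity} follows from $1/\alpha=\int_\alpha^\infty v^{-2}dv$ by changing the order of integration.

\begin{example}
Let two bidders both have (budget, value) equal to $(1,2)$. For $v<2$, each has allowance $\sqrt{v(v-1)}-1$ when $v(v-1)>1$, and zero otherwise. Bidder 2 pays $\sqrt2-1$ and receives about $0.23$ units. Bidder 1 wins the tie, so her whole budget is admissible at $v=2$. She buys the same $0.23$ units and spends the rest at price $2$, for about $0.52$ units in all. Revenue is $\sqrt2$, while $R^*-b_{\max}=1$.
\end{example}

The next observation says that the winners' values exceed total spending by a margin.

\begin{proposition}\label{last}
Suppose there is a winner. Number the bidders by rank, and let $\ell$ be the last winner. Put $c_j=b_j$ for $j<\ell$ and $c_\ell=t_\ell$, and let
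\[
T=\sum_{j\le\ell}c_j,\qquad M=\max_{j\le\ell}c_j,\qquad V=\frac M2+\sqrt{T^2+\frac{M^2}4},
\]
so that $V(V-M)=T^2$. Then $v_\ell\ge V$.
\end{proposition}

\begin{proof}
The amount $t_\ell$ is admissible at $v_\ell$. Its witness $p\le v_\ell$ satisfies $T^2\le p(p-M)$, so $p\ge V$.
\end{proof}

\begin{proposition}\label{feasible}
Root-Cut is feasible: $\sum_i x_i\le1$ for all announcements.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\section{Truthfulness, Revenue, and Near Pareto Optimality}

\subsection{Truthfulness}

All deviations in value and budget can be treated together, because none of them changes the deviator's pricing function.

\begin{proposition}\label{truth}
In Root-Cut, announcing $(b_i,v_i)$ is a dominant strategy. A truthful bidder pays between $0$ and $b_i$ and has nonnegative utility.
\end{proposition}

\begin{proof}
Fix the rivals' announcements, and hence $\tau_i$ and $\alpha_i$. Any announcement by $i$ leads to some payment $t\ge0$ and the quantity $x(\alpha_i,t)$. If $t>b_i$, her utility is negative. Otherwise it equals
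\[
\int_0^t\Bigl(\frac{v_i}{\alpha_i(y)}-1\Bigr)dy .
\]
Since $\tau_i$ is nondecreasing, the integrand is nonnegative for $y\le\tau_i(v_i)$ and nonpositive for $y>\tau_i(v_i)$. The maximum over $t\in[0,b_i]$ is therefore nonnegative and is attained at $\min\{b_i,\tau_i(v_i)\}$, which is her truthful payment.
\end{proof}

From now on, announcements are truthful.

\subsection{Revenue}

Let $B(p)$ be the total budget of all bidders whose values are at least $p$. The best revenue from a uniform price is
\[
R^*=\max_{p>0}\min\{p,B(p)\}.
\]
It follows that $B(R^*)\ge R^*$ and that $B(p)\le R^*$ for $p>R^*$. Thus $R^*$ is also the market clearing price of the single unit. The \emph{Market Clearing Price Mechanism} (MCPM) sells at this price in order of rank, so that bidder $i$ spends
\[
t_i^*=\min\{b_i,(R^*-A_i)^+\}.
\]
These payments sum to $R^*$. Moreover, $t_i^*=0$ if $v_i<R^*$ and $t_i^*=b_i$ if $v_i>R^*$. The \emph{largest share} is $\sigma=\max_i t_i^*/R^*$, and we put $G=\sqrt{1-\sigma}\,R^*$.

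\begin{theorem}\label{revenue}
Root-Cut is a deterministic, feasible, individually rational mechanism in which truthful bidding is dominant. For every profile of types, $t_i\ge\min\{b_i,(G-A_i)^+\}$ for all $i$, and
\[
\sum_i t_i\;\ge\;\sqrt{1-\sigma}\;R^*\;\ge\;R^*-\frac{b_{\max}}{1+\sqrt{1-\sigma}} .
\]
\end{theorem}

\begin{proof}
The first sentence restates Propositions \ref{feasible} and \ref{truth}. Let $s=\min\{b_i,(G-A_i)^+\}$ and suppose $s>0$. Then $0<s\le t_i^*\le\sigma R^*$, so $v_i\ge R^*$. Everyone ahead of $i$ spends her entire budget in MCPM, so $M_i(v_i)\le\sigma R^*$. Also,
\begin{equation}\label{rivals}
B_i(R^*)\ge R^*-t_i^*\ge(1-\sigma)R^*.
\end{equation}
At $p=R^*$, all three terms of the minimum in \eqref{adm} are therefore at least $(1-\sigma)R^*$. The right side of \eqref{adm} is then at least $G^2\ge(A_i+s)^2$. Hence $s$ is admissible at $v_i$, and $t_i\ge s$.

These amounts $s$ make up the first $G$ dollars of the line, so revenue is at least $G$. Finally, $R^*-G=\sigma R^*/(1+\sqrt{1-\sigma})$ and $\sigma R^*\le b_{\max}$.
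\end{proof}

\subsection{Near Pareto Optimality}

Pareto optimality in this model requires that the whole supply be sold, and that a bidder win only if all bidders with higher values have exhausted their budgets (Dobzinski et al.\ 2012). MCPM with true types has both properties. Hafalir et al.\ show that in an equilibrium of Sort-Cut all bidders except the one at the cut-point are correctly placed; that bidder may win ahead of a loser with a higher value. This cannot happen in Root-Cut, whose inefficiency lies in unsold units and unspent budgets.

\begin{theorem}\label{pareto}
In Root-Cut, $t_i\le t_i^*$ for all $i$, and every winner ranks ahead of every loser. If $\sigma\le1/3$, then in addition:
\begin{enumerate}
\item[(a)] at most two winners fail to exhaust their budgets;
\item[(b)] every bidder with $v_i>R^*/(1-\sigma)$ exhausts her budget;
\item[(c)] the quantity sold and the welfare $\sum_i v_ix_i$ are each at least $(1-\sigma)^{3/2}$ times their values under MCPM with true types.
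\end{enumerate}
\end{theorem}

\begin{proof}
If $t_i>0$, then $A_i+t_i\le\min\{v_i,B(v_i)\}\le R^*$. Hence $t_i\le t_i^*$.

Suppose there is a winner, use the notation of Proposition \ref{last}, and take $j<\ell$. We have $v_j\ge V$, $B_j(V)\ge T-b_j$, and $V(V-M)=T^2$. So $V$ is a witness for any $s\in(0,b_j]$ such that
\begin{equation}\label{witnessV}
(A_j+s)^2\le V(T-b_j).
\end{equation}
Both $V$ and $T-b_j$ exceed $A_j$. Thus \eqref{witnessV} holds for small $s$, and $j$ is a winner.

Now let $\sigma\le1/3$. Then $2\sigma R^*\le G\le T\le R^*$. Since $T\le R^*$, we have $c_j\le t_j^*$ for $j\le\ell$, so $M\le\sigma R^*\le T/2$.

(a) Suppose that bidders $j<k<\ell$ both fail to exhaust their budgets. By \eqref{witnessV},
\[
V(T-b_k)<T^2\quad\text{and}\quad V(T-b_j)<(A_j+b_j)^2\le(T-b_k)^2 .
\]
Hence $V^3(T-M)<T^4$. Put $y=V/T>1$. Then $y-1/y=M/T\le1/2$, so $y<1.3$, and
\[
V^3(T-M)/T^4-1=(y-1)(1+y-y^3)>0 .
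\]
This is a contradiction. So at most one winner other than $\ell$ has money left.

(b) Let $\bar v=R^*/(1-\sigma)$ and $v_i>\bar v$. We show that $b_i$ is admissible already at $\bar v$. All bidders with values at least $\bar v$ spend their budgets in MCPM. Therefore $b_i$ and $M_i(\bar v)$ are at most $\sigma R^*$, and $c=A_i(\bar v)+b_i$ is at most $R^*$.

If $c\le G$, then $R^*$ is a witness, by \eqref{rivals}. If $c>G$, we use the fact that $c^2/(c-\sigma R^*)$ increases in $c$ on $[2\sigma R^*,R^*]$, which gives $c^2\le\bar v(c-\sigma R^*)$. Each of $B_i(\bar v)$, $\bar v-b_i$, and $\bar v-M_i(\bar v)$ is at least $c-\sigma R^*$, so $\bar v$ is a witness.

(c) Every winner has $\alpha_i(t_i)\le\bar v$. This is immediate if $v_i\le\bar v$, and was just shown otherwise. Hence $x_i\ge(1-\sigma)t_i/R^*$. By Theorem \ref{revenue}, the payments include the first $G$ dollars of the line. This gives the bound on quantity. The average value of those dollars' owners is at least the average over the first $R^*$ dollars, which gives the bound on welfare.
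\end{proof}

\section{Market Clearing Price Mechanism and Root-Cut}

We now ask how closely any truthful mechanism can approach the revenue of MCPM with true types. In this section a \emph{truthful mechanism} may be randomized. We require only that it be feasible, never charge more than an announced budget, and be individually rational and dominant-strategy truthful in expectation. The following is the usual envelope argument.

\begin{proposition}\label{envelope}
Fix a truthful mechanism, a bidder, and her rivals' types. Let her type be $(b(v),v)$ for $v\in[\underline v,\overline v]$, where $\underline v>0$ and $b$ is nondecreasing. Let $x(v)$ and $t(v)$ be her expected quantity and payment. If $t\ge\phi$ for a continuous function $\phi$, then
\[
x(\overline v)-\frac{t(\overline v)}{\overline v}\ge\int_{\underline v}^{\overline v}\frac{\phi(v)}{v^2}\,dv .
\]
\end{proposition}

\begin{proof}
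Let $u(v)=x(v)-t(v)/v$. Type $v$ can afford to imitate any $v'<v$. Therefore
\[
u(v)\ge x(v')-\frac{t(v')}{v}\ge u(v')+\phi(v')\Bigl(\frac1{v'}-\frac1v\Bigr).
\]
Sum over a partition of the interval, let its mesh tend to zero, and use $u(\underline v)\ge0$.
\end{proof}

\begin{theorem}\label{optimal}
Let $g:(0,1)\to[0,\infty)$ be continuous. Suppose that for every $n$ some truthful mechanism has expected revenue at least $g(\sigma)R^*$ at all profiles with $\sigma<1$. Then
\[
\int_0^1\frac{g(\sigma)}{1-\sigma}\,d\sigma\le2 .
\]
In particular, if $g(\sigma)\ge\sqrt{1-\sigma}$ for all $\sigma$, then $g(\sigma)=\sqrt{1-\sigma}$ for all $\sigma$. The same conclusions hold if budgets are public.
\end{theorem}

\begin{proof}
Take $L>2$, and let $k$ bidders have type $(1/k,2L)$. One more bidder has type $(L,v)$, with $v\in[1+1/k,L]$. Then $R^*=v$. She spends $v-1$ in MCPM, so $\sigma=1-1/v$. Her rivals pay at most $1$ in total, and hence
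\[
t(v)\ge v\,g(1-1/v)-1\ge-1 .
\]
Her budget is the same in all these profiles, so Proposition \ref{envelope} applies even if budgets are public. It gives
\[
1+\frac1L\;\ge\;\int_{1+1/k}^L\frac{g(1-1/v)}{v}\,dv-1 .
\]
Let $k$ and $L$ tend to infinity, and substitute $\sigma=1-1/v$. This proves the inequality. The second claim follows from continuity and $\int_0^1(1-\sigma)^{-1/2}d\sigma=2$.
\end{proof}

Among guarantees of the form $(1-\sigma)^aR^*$, the best exponent is thus exactly $a=1/2$; the earlier bound has $a=1$. The next example compares Root-Cut with Sort-Cut in a market with small shares.

\begin{example}
Let all $n$ bidders have type $(1,n)$, so that $R^*=n$ and $\sigma=1/n$. Sort-Cut prices the last bidder's dollars at its small default price $\varepsilon$, so with truthful announcements it raises at most $n-1+\varepsilon$. In Root-Cut the first $n-1$ bidders pay their budgets and the last pays $\sqrt{n(n-1)}-(n-1)$. Revenue is $\sqrt{n(n-1)}$, or about $n-1/2$.
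\end{example}

Theorem \ref{optimal} leaves room for a mechanism that does better when shares are small and worse when they are large. Even such a mechanism must lose a constant fraction of $b_{\max}$.

\begin{proposition}\label{large}
Fix $n\ge2$. If a truthful mechanism has expected revenue at least $R^*-c\,b_{\max}$ at all profiles with $\sigma\le1/(n-1)$, then $c\ge2-\sqrt3>0.267$.
\end{proposition}

\begin{proof}
We may assume $0<c<1$. Give bidder $i$ the type $(v-n+1,v)$ with $v\in[n-1+c,n]$, and give the others $(1,n)$. Then $R^*=v$, $b_{\max}=1$, and $\sigma=1/v$, so she pays at least $v-(n-1+c)$ in expectation. By Proposition \ref{envelope}, when all types are $(1,n)$ her expected quantity and payment satisfy $x_i-t_i/n\ge(1-c)^2/(2n^2)$. Sum over $i$, using $\sum_i x_i\le1$ and $\sum_i t_i\ge n-c$. This gives $c\ge(1-c)^2/2$, and so $c\ge2-\sqrt3$.
\end{proof}

\section{Conclusion and Discussion}

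A seller of a divisible good who may withhold units can guarantee $\sqrt{1-\sigma}\,R^*$ in dominant strategies against bidders with private linear values and private hard budgets. Neither knowledge of the budgets nor randomization would allow a continuous guarantee that dominates this one for all numbers of bidders.

Three questions remain open. The first is whether a truthful mechanism can meet the same bound while selling every unit. The second is the best coefficient of $b_{\max}$ for a mechanism designed only for vanishing shares, which our results place between $2-\sqrt3$ and $1/2$. The third concerns the case $\sigma=1$, where our bound, like $R^*-b_{\max}$, says nothing. When all budgets are very large, Sort-Cut becomes a second-price auction, whereas Root-Cut sells only a fraction $(\sqrt5-1)/2$ of the supply at the second price. It would be useful to recover the rest without giving up Theorem \ref{revenue}.

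\section{Appendix}

We prove Proposition \ref{feasible}. In the notation of Proposition \ref{last}, a short estimate bounds the purchases of all bidders except the one with the largest $c_j$. We then show that she leaves enough for them.

\subsection{Bounds on One Bidder's Purchase}

Fix a bidder $i$ and define $U_i(q)=\int_0^q\tau_i(v)v^{-2}dv$. By \eqref{quantity},
\begin{equation}\label{split}
x(\alpha_i,t)\le U_i(q)+t/q\qquad\text{for all }q>0 .
\end{equation}

\begin{lemma}\label{entry}
Let $a>0$, $0\le\mu<P$, and $s=\sqrt{P(P-\mu)}-a\ge0$. If $A_i(v)\ge a$ and $M_i(v)\ge\mu$ for all $v<P$, then
\[
U_i(P)+\frac sP\le\frac{s}{\sqrt{P(P-s)}} .
\]
\end{lemma}

\begin{proof}
Let $v<P$ and $\tau_i(v)>0$. Then $v>\mu$ and
\[
\tau_i(v)\le\sqrt{v(v-\mu)}-a\le s-(P-v),
\]
because the square root has slope at least $1$. Hence
\[
U_i(P)+\frac sP\le\int_{P-s}^P\frac{v-P+s}{v^2}\,dv+\frac sP=\ln\frac{P}{P-s}.
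\]
The claim follows because the logarithmic mean of $P$ and $P-s$ is at least their geometric mean.
\end{proof}

The next identity accounts for the rivals' dollars that bidder $i$ overtakes as her value rises.

\begin{lemma}\label{identity}
Let $0<P\le q$, $a>0$, and $K\ge\sqrt{Pa}$, and suppose $B_i\le a$ on $(P,q]$. For $v\in[P,q]$ put
\[
H(v)=\max\Bigl\{K,\ \sup_{P<p\le v}\sqrt{pB_i(p)}\Bigr\},\qquad \gamma(v)=\frac1{H(v)}-\frac1v,
\]
with $H(P)=K$. For $y\in(0,a]$, let $e(y)$ be the largest $p\in(P,q]$ with $B_i(p)\ge y$, or $P$ if there is none. Then $H$ is continuous, and
\[
\int_P^q\frac{H(v)-B_i(v)}{v^2}\,dv=\frac{K-a}{P}+\frac aK-\frac{H(q)}q-\int_0^a\gamma(e(y))\,dy .
\]
\end{lemma}

\begin{proof}
The function $pB_i(p)$ jumps only downward, and $K^2\ge Pa$. So $H$ is continuous and piecewise smooth. Wherever $H'(v)>0$, we have $H(v)^2=vB_i(v)$. Hence $H'/v=B_iH'/H^2$ almost everywhere, and integration by parts gives
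\[
\int_P^q\frac{H-B_i}{v^2}\,dv=\frac KP-\frac{H(q)}q+\int_P^qB_i\Bigl(\frac{H'}{H^2}-\frac1{v^2}\Bigr)dv .
\]
The last bracket is $-\gamma'$. On $(P,q]$, $B_i(v)$ is the length of $\{y\in(0,a]:v\le e(y)\}$. The last integral therefore equals $\int_0^a[\gamma(P)-\gamma(e(y))]\,dy$. Now substitute $\gamma(P)=1/K-1/P$.
\end{proof}

\begin{lemma}\label{mainlemma}
Let $q>0$, $0\le\mu\le r$, and $r+\mu\le q$. Suppose that $B_i(q)\ge r$ and that $M_i(v)\ge\mu$ for all $v<q$. Put $\omega=1/\sqrt{q(q-\mu)}-1/q$. Then, for some positive $\rho\ge r$,
\[
U_i(q)\le\bigl(1-\sqrt{r/q}\bigr)^2-(\rho-r)\omega-\frac12\Bigl(\frac{\mu}{2\rho+\mu}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ be the largest $p\in(0,q]$ with $B_i(p)\ge p-\mu$. It exists because small prices qualify and $B_i$ is left-continuous. Put $\rho=P-\mu$. If $r>0$, the price $r+\mu$ qualifies, so $\rho\ge r$. If $r=0$, then $\rho=P>0$. We have $B_i(P)\ge\rho$. The maximality of $P$ and the monotonicity of $B_i$ give $B_i\le\rho$ on $(P,q]$.

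Put $K=\sqrt{P\rho}$, $s=K-\rho$, $w=\sqrt{\rho/P}$, and $Q=1-w+w^2\le1$. Then $s/K=1-w$ and $s/P=w(1-w)$, so
\begin{align*}
\frac sK-\frac{s}{\sqrt{P(P-s)}}
&=(1-w)\Bigl(1-\frac{w}{\sqrt Q}\Bigr)=\frac{(1-w)^2}{Q+w\sqrt Q}\\
&\ge\frac{(1-w)^2}{1+w^2}\ge\frac12\Bigl(\frac{1-w^2}{1+w^2}\Bigr)^2=\frac12\Bigl(\frac{\mu}{2\rho+\mu}\Bigr)^2=:S .
\end{align*}
The second inequality uses $(1+w)^2\le2(1+w^2)$. Lemma \ref{entry} with $a=\rho$ now gives $U_i(P)+s/P\le s/K-S$.

Define $H$ as in Lemma \ref{identity}, with $a=\rho$, and let $v\in(P,q)$. For a witness $p\le P$, the right side of \eqref{adm} is at most $p(p-\mu)\le K^2$. For a witness $p>P$, it is at most $pB_i(p)\le H(v)^2$. Also $H\ge\rho\ge B_i$ on this interval. Hence $\tau_i\le H-B_i$ almost everywhere on $(P,q)$. Adding Lemma \ref{identity} to the previous bound yields
\[
U_i(q)\le1-S-\frac{H(q)}q-\int_0^\rho\gamma(e(y))\,dy .
\]
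For $y\le r$ we have $e(y)=q$. For all $v\in[P,q]$ we have $H(v)^2\le v\rho\le v(v-\mu)$. Since $1/\sqrt{v(v-\mu)}-1/v$ is nonincreasing, this gives $\gamma(v)\ge\omega$. Therefore
\[
U_i(q)\le1-S-\frac{H(q)}q-\frac r{H(q)}+\frac rq-(\rho-r)\omega .
\]
Finally, $H(q)/q+r/H(q)\ge2\sqrt{r/q}$.
\end{proof}

Taking $\mu=0$, we obtain
\begin{equation}\label{basic}
U_i(q)\le\bigl(1-\sqrt{r/q}\bigr)^2\qquad\text{whenever }0\le r\le\min\{q,B_i(q)\}.
\end{equation}
A separate estimate is needed for a bidder who spends much more than all the others together.

\begin{lemma}\label{dominant}
If $0<r\le1/2$ and $B_i(r+3/2)\ge r$, then $x(\alpha_i,1)\le1-r(1-r)$.
\end{lemma}

\begin{proof}
Write $X=x(\alpha_i,1)$, and let $W$ be the largest price with $B_i(W)\ge r$. Then $W\ge r+3/2\ge4r$. If $W\ge1/r$, then \eqref{split} and \eqref{basic} with $q=1/r$ give $X\le(1-r)^2+r$, as claimed. So assume $W<1/r$.

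Let $s$ be the largest number such that
\begin{equation}\label{defs}
(r+s)^2\le p\min\{B_i(p),p-s\}\qquad\text{for some }p\in(0,W].
\end{equation}
Fix such a $p$, and put $K=r+s$ and $w=K/p$. The number $\sqrt{rW}-r$ satisfies \eqref{defs} with price $W$, so $K\ge\sqrt{rW}\ge2r$. Consequently,
\[
w\ge K/W\ge\sqrt{r/W}\ge r\qquad\text{and}\qquad wK\ge K^2/W\ge r .
\]
Also, \eqref{defs} and $s\ge K/2$ give $w^2\le1-w/2$, so $w\le4/5$.

By \eqref{defs}, $B_i(p)\ge w^2p$, and so $U_i(p)\le(1-w)^2$ by \eqref{basic}. For $v<W$ we have $A_i(v)\ge r$, and hence $\tau_i(v)\le s$. Therefore
\begin{equation}\label{uptoW}
U_i(W)+\frac sW\le(1-w)^2+\frac sp=1-w(1-w)-\frac{rw}K .
\end{equation}
We claim that either the conclusion of the lemma holds or
\begin{equation}\label{claim}
1-X\ge w(1-w)+r(w-1/W)^+ .
\end{equation}

\begin{itemize}
\item Suppose $K\ge1$. Then \eqref{split} with $q=W$ and \eqref{uptoW} give
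\[
1-X\ge w(1-w)+\frac{rw}K+\frac{K-1}W-\frac rW .
\]
Since $1/W>r\ge rw/K$, the two middle terms sum to at least $rw$. Also $w\ge K/W\ge1/W$. This proves \eqref{claim}.

\item Suppose $K<1$. Define $H$ on $[W,\infty)$ as in Lemma \ref{identity}, with $P=W$, $a=r$, and this $K$. We first check that $\tau_i(v)\le H(v)-B_i(v)$ for almost all $v>W$. If $\tau_i(v)\le s=K-r$, this is clear. Otherwise, let $p'$ be a witness for $\tau_i(v)$. If $p'>W$, the right side of \eqref{adm} is at most $p'B_i(p')\le H(v)^2$. If $p'\le W$, it is at most $K^2$, since otherwise a number slightly larger than $s$ would satisfy \eqref{defs}. In both cases $A_i(v)+\tau_i(v)\le H(v)$.

Now \eqref{split}, \eqref{uptoW}, and Lemma \ref{identity} give, for every $q\ge W$,
\[
1-X\ge(1-w)\Bigl(w-\frac rK\Bigr)+\frac{H(q)-1}q+\int_0^r\gamma(e(y))\,dy .
\]
If $H$ reaches $1$, choose $q$ with $H(q)=1$. Otherwise let $q\to\infty$. Either way the middle term disappears, and only prices $v$ with $H(v)\le1$ enter the integral.

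If $H(v)=K$, then $\gamma(v)\ge1/K-1/W$. If $K<H(v)\le1$, then $H(v)^2\le rv$, so
\[
\gamma(v)\ge\frac1{H(v)}-\frac r{H(v)^2}\ge1-r ,
\]
because $1/H-r/H^2$ decreases for $H\ge2r$. Hence
\[
1-X\ge(1-w)\Bigl(w-\frac rK\Bigr)+r\min\Bigl\{\frac1K-\frac1W,\ 1-r\Bigr\}.
\]
If the minimum is $1-r$, the lemma follows from $wK\ge r$. Otherwise the right side equals $w(1-w)+r(w/K-1/W)$. Since $w/K\ge\max\{w,1/W\}$, this proves \eqref{claim}.
\end{itemize}

It remains to deduce the lemma from \eqref{claim}. If $r\le w\le1-r$, then $w(1-w)\ge r(1-r)$. Otherwise $1-r<w\le4/5$, so $r>1/5$ and $1/W<3/5$. The function $f(w)=w(1-w)+r(w-1/W)$ is concave, so it suffices to check the two endpoints. We have $f(1-r)\ge r(1-r)$ because $W(1-r)\ge(r+3/2)(1-r)\ge1$. We have $f(4/5)\ge4/25+r/5\ge r(1-r)$ because $(r-2/5)^2\ge0$.
\end{proof}

\subsection{Proof of Proposition \ref{feasible}}

Assume there is a winner, and use the notation of Proposition \ref{last}. Multiplying all budgets and values by a common factor leaves the quantities unchanged, so we may take $M=1$. Choose $h\le\ell$ with $c_h=1$. Let $r=T-1$ be the sum of the other $c_j$, and let $\mu$ be their maximum ($0$ if there are none). Then
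\[
\mu\le\min\{1,r\},\qquad V(V-1)=T^2,\qquad V\ge T+\tfrac12=r+\tfrac32 .
\]

Bidders $1,\dots,\ell$ all have values at least $V$. So for $j\le\ell$, $j\ne h$, and $v<V$, we have $A_j(v)\ge T-c_j$ and $M_j(v)\ge1$. Lemma \ref{entry} and \eqref{split} give $x_j\le c_j/\sqrt{V(V-c_j)}$. Thus
\begin{equation}\label{others}
\sum_{j\ne h}x_j\le\frac{r}{\sqrt{V(V-\mu)}} .
\end{equation}
For bidder $h$ we have $x_h\le x(\alpha_h,1)$, $B_h(V)\ge r$, and $M_h(v)\ge\mu$ for $v<V$.

\medskip\noindent\textbf{Case 1: $r=0$.} Bidder $h$ is the only winner. By \eqref{split} and \eqref{basic}, $x_h\le1+1/q$ for all $q>0$, so $x_h\le1$.

\medskip\noindent\textbf{Case 2: $0<r\le0.44$.} By Lemma \ref{dominant}, \eqref{others}, and $\mu\le r$, it suffices to show that $(1-r)^2V(V-r)\ge1$. The difference $V-r$ decreases in $r$ and exceeds $1.584$ at $r=0.44$. The product $(1-r)^2(r+1.584)$ also decreases in $r$. Hence
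\[
(1-r)^2V(V-r)\ge0.56^2\cdot2.024\cdot1.584>1 .
\]

\medskip\noindent\textbf{Case 3: $r>0.44$.} Apply Lemma \ref{mainlemma} to bidder $h$ with $q=V$, and put $u=\mu/\rho\le\min\{1,1/r\}$. The right side of \eqref{others} equals $r/V+r\omega$. Together with \eqref{split}, this gives
\[
1-\sum_jx_j\ge D-(2r-\rho)\omega+\frac{u^2}{2(2+u)^2},\qquad\text{where } D=2\sqrt{\frac rV}-\frac{2r+1}V .
\]
Let $J=\sqrt{V(V-\mu)}\ge T$, and define
\[
\lambda=\frac1{J(V+J)},\qquad\delta=\frac1{T(V+T)}=\frac1T-\frac1V .
\]
Then $\lambda\le\delta$ and $\omega=\lambda\mu$, so $(2r-\rho)\omega=\lambda u\rho(2r-\rho)\le\lambda r^2u$. It is therefore enough to prove
\begin{equation}\label{goal}
D\;\ge\;\lambda r^2u-\frac{u^2}{2(2+u)^2}.
\end{equation}

We first estimate $D$. Put $z=T/V=\sqrt{1-1/V}$ and $y=r/T$; both increase in $r$. Expanding the square shows that
\[
D=r\delta-d,\qquad\text{where } d=(\sqrt z-\sqrt y)^2 .
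\]
The relation $V^2-T^2=V$ gives $z-y=(V-T)/T$ and $V-T=1/(1+z)$. It follows that
\[
\frac d\delta=\frac1{z(1+z)(\sqrt z+\sqrt y)^2}.
\]
At $r=0.44$ we have $z>0.7113$ and $y>0.3055$, so the denominator exceeds $1.217\cdot1.396^2>2.37$. Throughout Case 3, therefore,
\begin{equation}\label{Dbound}
d\le0.422\,\delta\qquad\text{and}\qquad D\ge(r-0.422)\,\delta .
\end{equation}
We verify \eqref{goal} on three ranges of $r$.

\begin{itemize}
\item Let $0.44<r\le1/2$. Here $2<V<2.1$ and $J\ge\sqrt3$, so $\delta>0.18$ and $\lambda<0.16$. In particular, $\lambda r^2\le0.04$. If $1/2\le u\le1$, then $u/(2(2+u)^2)\ge0.04$, and the right side of \eqref{goal} is nonpositive. If $u\le1/2$, the right side is at most
\[
0.16\,r^2u-0.08\,u^2\le0.08\,r^4 .
\]
The function $0.18(r-0.422)-0.08r^4$ is concave. It is positive at $r=0.44$, where $0.00324>0.003>0.08r^4$, and at $r=1/2$. So \eqref{goal} follows from \eqref{Dbound}.

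\item Let $1/2\le r\le1$. Here $1/\delta\ge(1+r)(2r+5/2)\ge9r$. Since $u\le1$, the right side of \eqref{goal} is at most
\[
\delta r^2u-\frac{u^2}{18}\le\frac92\,\delta^2r^4\le\frac{\delta r^3}2 .
\]
The function $r-r^3/2$ is concave, with values $7/16$ and $1/2$ at the endpoints. Both exceed $0.422$, so \eqref{goal} again follows from \eqref{Dbound}.

\item Let $r\ge1$, and put $\nu=ru\in[0,1]$. Since $\lambda\le\delta$, it suffices to show that
\begin{equation}\label{final}
r\delta(1-\nu)+\frac{\nu^2}{2(2r+1)^2}\ge d .
\end{equation}
By \eqref{Dbound}, $r\delta\ge2d$. Also $1/2\le y\le z\le1$ and $2r+1=T(1+y)$, so
\[
(2r+1)\sqrt d=\frac{1+y}{(1+z)(\sqrt z+\sqrt y)}\le\frac23\cdot\frac{1+y}{2\sqrt y}\le\frac1{\sqrt2}.
\]
The left side of \eqref{final} is thus at least $d\,(2(1-\nu)+\nu^2)=d\,(1+(1-\nu)^2)\ge d$.
\end{itemize}

In every case $\sum_jx_j\le1$. \qed

\end{document}
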